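# A Sharp Particle Threshold for Stabilization by the Dual Ensemble Kalman Filter

Claude

*Autonomous unpublished manuscript*

## Abstract

The dual ensemble Kalman filter (EnKF) of Joshi, Taghvaei, Mehta and Meyn learns the gain of a linear quadratic regulator from $N$ interacting simulations. We ask how many particles are needed for the learned constant gain to be stabilizing, when the algorithm runs in continuous time over a sufficiently long horizon. For their first benchmark, a $d$-dimensional system in controllable canonical form with Gaussian coefficients, there is a sharp threshold as $d\to\infty$:

$$N_d^*=\frac{(d\log d)^2}{2\pi^2}.$$

If $d^{1+\varepsilon}\le N\le(1-\varepsilon)N_d^*$, the Riccati matrix is learned with vanishing relative error in every direction, and yet the closed loop is unstable with probability tending to one. If $N\ge(1+\varepsilon)N_d^*$, it is stable with probability tending to one. We also give a sufficient ensemble size for general controllable and observable systems. On the benchmark it is tight up to a constant factor.

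## 1. Introduction

An algorithm that learns an optimal controller is usually judged by its error in the value function or in the gain. A more basic requirement is that the learned gain stabilize the system. In a fixed dimension, this follows from accuracy. In high dimension, the two requirements can have very different costs.

Consider the linear quadratic (LQ) problem

$$\min_u\int_0^T\big(\tfrac12|Cx_t|^2+\tfrac12u_t^\top Ru_t\big)dt+\tfrac12x_T^\top P_Tx_T,\qquad \dot x_t=Ax_t+Bu_t,$$

with $x_t\in\mathbb R^d$, $u_t\in\mathbb R^m$ and $m\le d$. Rescaling the input, we take $R=I$. The following is assumed throughout.

**Assumption 1.** $(A,B)$ is controllable, $(A,C)$ is observable, and the matrix $P_T\succ0$ does not depend on $T$.

The dual EnKF of [1] runs $N$ particles backward in time:

$$dY_t^i=AY_t^i\,dt+B\,d\overleftarrow w^i_t+\tfrac12S_t^{(N)}C^\top C\,(Y_t^i+\bar Y_t)\,dt,\qquad Y_T^i\overset{\text{i.i.d.}}\sim\mathcal N(0,P_T^{-1}).\tag{1}$$

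The $w^i$ are independent standard Wiener processes, $\bar Y_t$ is the sample mean, and $S_t^{(N)}$ is the sample covariance with divisor $n:=N-1$. For the infinite-horizon problem, one takes $T$ large and uses

$$P^{(N)}=(S_0^{(N)})^{-1},\qquad K^{(N)}=-B^\top P^{(N)}.$$

The algorithm is modeled on the EnKF of data assimilation, which works with small ensembles in very high dimension. This motivates our question.

*How must $N$ grow with $d$ for $A+BK^{(N)}$ to be Hurwitz?*

### 1.1 Contributions of this paper

All results concern the continuous-time system (1) with $T$ sufficiently large.

**1.** The main result is a lower bound with an exact constant for the benchmark of [1, Sec. 4.1] (Prop. 3). Suppose $N\ge d^{1+\varepsilon}$ and $N/N_d^*\to\nu$. If $\nu<1$, then with probability tending to one the learned closed loop has at least $d^{1-\sqrt\nu-\varepsilon}$ unstable poles. If $\nu>1$, it has none. In both cases $P^{(N)}$ has vanishing relative error.

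**2.** For general systems, we bound the probability of instability with an absolute constant and explicit model parameters (Prop. 2). The leading term is governed by the product of the optimal cost, the peak group delay of the optimal poles, and $\log d$. The benchmark shows that this term is sharp, including the logarithm.

### 1.2 Literature review

Three lines of work are relevant.

**(i) Error analysis of the EnKF.** In [1], a covariance error of order $N^{-1/2}$ is proved under a uniform decay hypothesis on the Riccati semigroup. In [2], mean square bounds of order $1/N$ are obtained for the covariance and its inverse when $C^\top C\succ0$. Both build on the theory of Riccati diffusions of Bishop and Del Moral [3], and both have model-dependent constants. Recent time-uniform results for discrete-time filters appear in [4, 5]. In control, dependence on dimension is analyzed in [6] for a single-stage problem, where the bound is linear in $d$. It is studied numerically in [7] for a discrete-time version of the benchmark considered here.

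**(ii) Fragility and hardness of stabilization.** Optimal controllers can be fragile under small errors in their coefficients [8]. Del Moral and Tugaut [9] point out that covariance fluctuations can undo the stabilizing effect of the Kalman gain. Exponential lower bounds for learning to stabilize from noisy trajectories are proved in [10, 11].

**(iii) Eigenvalues as zeros of random analytic functions.** The idea of locating eigenvalues of a low-rank perturbation through the zeros of a Gaussian analytic function comes from random matrix theory; see [12, 13].

### 1.3 Paper outline

Sec. 2 contains the error analysis for a general LQ problem, and Sec. 3 the threshold for the benchmark. All proofs are collected in the Appendix.

**Notation:** $|\cdot|$ is the Euclidean or Frobenius norm, $\|\cdot\|$ the operator norm, and $\|\cdot\|_p$ the $L^p$ norm of a random variable. In Sec. 2 and Appendices A–D, the constants in $O(\cdot)$ and $\lesssim$ are absolute. "With high probability" (w.h.p.) means with probability tending to one as $d\to\infty$.

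## 2. LQ problem

Let $P\succ0$ solve the algebraic Riccati equation (ARE). Let $F=A-BB^\top P$ be the optimal closed-loop matrix, with eigenvalues $\lambda_1,\dots,\lambda_d$. Define

$$\tau(\omega)=\sum_{j=1}^d\frac{-\operatorname{Re}\lambda_j}{|i\omega-\lambda_j|^2},\qquad\tau_*=\sup_{\omega\in\mathbb R}\tau(\omega),$$

$$\gamma=\operatorname{Tr}(B^\top PB),\qquad\beta=\int_0^\infty|Ce^{Ft}B|^2dt,\qquad\rho=\frac{d+\beta\tau_*}{n}.$$

Thus $\tau$ is the group delay of the optimal poles. Up to the factor $\frac12$, $\gamma$ is the optimal cost of impulses in the input channel and $\beta$ is the state part of that cost.

### 2.1 Closed-loop poles as zeros

The algorithm commutes with linear changes of state coordinates, and the numbers above are invariant. We therefore choose coordinates in which $P=I$. With $Q=C^\top C$, the ARE becomes

$$F+F^\top=-BB^\top-Q,\qquad\text{equivalently}\qquad A+Q=-F^\top.\tag{2}$$

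Hence $\|e^{Ft}\|\le1$ and

$$\int_0^\infty e^{F^\top t}(BB^\top+Q)e^{Ft}dt=I=\int_0^\infty e^{Ft}(BB^\top+Q)e^{F^\top t}dt.\tag{3}$$

Reverse time by setting $\Omega_s=S^{(N)}_{T-s}$, and define

$$v(z)=(zI-F)^{-1}B,\qquad h(z)=I+B^\top(\Omega_T^{-1}-I)v(z).$$

Then

$$\det(zI-A-BK^{(N)})=\det(zI-F)\det h(z).\tag{4}$$

So the unstable poles are the zeros of $\det h$ in the right half-plane. The next lemma is proved in Appendix A.

**Lemma 1.** *We have $\|e^{7\tau_*F}\|\le\frac12$. For $\operatorname{Re}z\ge0$,*

$$|v(z)|^2\le2\tau_*,\qquad|\partial_zv(z)|\le3\tau_*|v(z)|.$$

*If $m=1$, put $\Theta=(1-B^\top v,\ Cv)$. For $z,z'$ in the closed right half-plane,*

$$(z+\bar z')\,v(z')^*v(z)=1-\Theta(z')^*\Theta(z).\tag{5}$$

*In particular $|\Theta(z)|\le1$, $|B^\top v(z)|\le2$ and $|v(z')^*v(z)|\le2/|z+\bar z'|$.*

### 2.2 Convergence and error analysis

As in [1, 3], Itô's rule gives the Riccati diffusion

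$$d\Omega=(-A\Omega-\Omega A^\top-\Omega Q\Omega+BB^\top)\,ds+d\mathcal M,\qquad d\mathcal M=\frac{\Omega^{1/2}dw\,B^\top+B\,dw^\top\Omega^{1/2}}{\sqrt n}.\tag{6}$$

Here $w$ is a $d\times m$ Wiener process, and $n\Omega_0$ is Wishart with $n$ degrees of freedom. The linear part of the error and its Gaussian approximation are

$$M_s=e^{F^\top s}(\Omega_0-I)e^{Fs}+\int_0^se^{F^\top(s-r)}d\mathcal M_r\,e^{F(s-r)},$$

$$L=\frac1{\sqrt n}\int_0^Te^{F^\top(T-r)}(dw_r\,B^\top+B\,dw_r^\top)e^{F(T-r)}.$$

By (2), the drift in (6) equals $F^\top\Delta+\Delta F-\Delta Q\Delta$, where $\Delta=\Omega-I$. Therefore $\Omega_s\preceq I+M_s$, and the remainder is positive semidefinite:

$$\Pi_s:=\Omega_s^{-1}-I+M_s\succeq\Omega_s+\Omega_s^{-1}-2I\succeq0.\tag{7}$$

Write $M=M_T$ and $\Pi=\Pi_T$. The following estimates are proved in Appendix B.

**Proposition 1.** *There is an absolute constant $c_0>0$ such that the following hold if $\rho\le c_0$ and $T$ is sufficiently large (depending on the model and on $N$).*

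*(a) $\|\mathsf E\Pi\|\lesssim\rho$.*

*(b) If $1\le\ell\le c_0n$ is an integer and $\mathcal X$ is a set of at most $e^\ell$ unit vectors, then*

$$\mathsf E\max_{x\in\mathcal X}\big(x^\top\Pi x+|x^\top(\Omega_T-I)x|\big)\lesssim\rho+\sqrt{\ell/n}.$$

*(c) $\mathsf E|(M-L)x|^2\lesssim\rho^2|x|^2$ for all $x$.*

*(d) As $T\to\infty$, $n\mathsf E(x^\top Ly)^2$ increases to $|x|^2|y|^2+(x^\top y)^2-\mathcal D(x,y)$. Here, with $x_t=e^{Ft}x$ and $y_t=e^{Ft}y$,*

$$0\le\mathcal D(x,y)\le2\int_0^\infty\big(|x_t|^2|Cy_t|^2+|y_t|^2|Cx_t|^2\big)dt.$$

They yield a sufficient ensemble size, proved in Appendix C.

**Proposition 2.** *There is an absolute constant $c_1>0$ such that, if $\rho\le c_1$ and $T$ is sufficiently large,*

$$\mathsf E\big\|P^{1/2}S_0^{(N)}P^{1/2}-I\big\|\lesssim\sqrt{d/n}+\rho,\tag{8}$$

$$\mathsf P\big(A+BK^{(N)}\text{ is not Hurwitz}\big)\lesssim\sqrt{\frac{\gamma\tau_*\log(2d)}n}+\rho\sqrt{\gamma\tau_*}.\tag{9}$$

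## 3. Systems in controllable canonical form

The benchmark of [1, Sec. 4.1] is, in its original coordinates,

$$A=\begin{bmatrix}0&1&&\\&\ddots&\ddots&\\&&0&1\\a_1&a_2&\cdots&a_d\end{bmatrix},\qquad B=\begin{bmatrix}0\\\vdots\\0\\1\end{bmatrix},\qquad C=I,\tag{10}$$

with i.i.d. $\mathcal N(0,1)$ coefficients and $P_T=I$. We allow any $P_T\succ0$ and impose only a deterministic condition on $a$. Let $\psi(z)=(1,z,\dots,z^{d-1})^\top$.

**Assumption 2.** $|a^\top\psi(z)|\le(\log d)^{2/3}|\psi(z)|$ for all $z\in\mathbb C$, and $\sum_k2^{k-d}|a_k|\le(\log d)^{1/4}$.

The chain of integrators, $a=0$, is an example. Define

$$\alpha(\omega)=\frac1{\log d}\log^+\frac1{\big|1-|\omega|\big|+1/d}\in[0,1].$$

**Lemma 2.** *I.i.d. $\mathcal N(0,1)$ coefficients satisfy Assumption 2 w.h.p. Under Assumption 2, as $d\to\infty$,*

$$\gamma\sim\frac{2d}\pi,\qquad\tau_*\sim\frac{d\log d}\pi,\qquad\beta\lesssim(\log d)^{1/4}.$$

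*In the coordinates with $P=I$, we have $|v(i\omega)|^2=(\alpha(\omega)+o(1))\tau_*$ uniformly in $\omega$.*

The proof is in Appendix D. Note that $\gamma\tau_*\log d\sim4N_d^*$.

### 3.1 Main contribution: The threshold

**Proposition 3.** *For each large $d$, consider the system (10) under Assumption 2. Fix $\varepsilon\in(0,1)$. Let $N=N(d)\ge d^{1+\varepsilon}$ satisfy*

$$N/N_d^*\to\nu\in[0,\infty],\qquad N_d^*=\frac{(d\log d)^2}{2\pi^2}.$$

*There are horizons $T_d$ such that, for any choice of $T\ge T_d$, the following hold w.h.p.*

*(i) $(1-\varepsilon)P\preceq P^{(N)}\preceq(1+\varepsilon)P$.*

*(ii) If $\nu<1$, then $A+BK^{(N)}$ has at least $d^{1-\sqrt\nu-\varepsilon}$ eigenvalues with positive real part.*

*(iii) If $\nu>1$, then $A+BK^{(N)}$ is Hurwitz.*

The proof is in Appendix E. For Gaussian coefficients, the result applies conditionally on $a$.

### 3.2 Remarks

The first two remarks are informal explanations of the proof.

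**1. Why accuracy is not enough.** Each entry of $\Omega_T^{-1}-I$ fluctuates at a scale of at most about $N^{-1/2}$. The loop multiplies this error by $B$ on one side and by $v(i\omega)$ on the other. As a result, $h(i\omega)$ has variance close to $\gamma\tau(\omega)/N$. This can be large even when $\|\Omega_T-I\|$ is small.

**2. Origin of the constant.** At distance about $d^{-\alpha}$ from the frequency $\omega=1$, the function $h$ takes about $d^{1-\alpha}$ nearly independent values. Each comes close to zero with probability about $d^{-\nu/(4\alpha)}$. The maximum of $1-\alpha-\nu/(4\alpha)$ over $\alpha>0$ is $1-\sqrt\nu$.

**3. Sharpness of the general bound.** For the benchmark with $N$ of order $N_d^*$, the second term in (9) tends to zero and the first is of order one. By Prop. 3(ii), the factor $\log(2d)$ in (9) cannot be replaced by any $o(\log d)$.

### 3.3 Comparison to literature

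The $N^{-1/2}$ rates of [1, 2] describe a fixed model. Prop. 3 limits how well any stabilization guarantee for this algorithm can scale with the model. On (10), a guarantee valid for all $N\ge N_0$ and all long horizons requires $N_0\ge(1-o(1))N_d^*$. Such an ensemble stores order $d^3\log^2d$ numbers, whereas the Riccati matrix has $d^2$ entries. The nearly linear scaling suggested by the single-stage analysis in [6] holds here for the value function, but it fails for stability.

The lower bounds in [10, 11] apply to all algorithms and arise from noise in the data. Here the simulator is exact, and $d+m$ evaluations would identify the model. The obstruction is therefore specific to the algorithm: it is caused by its own exploration noise.

## 4. Conclusions

On its first benchmark, the dual EnKF learns the value function with $d^{1+\varepsilon}$ particles, but the threshold for a stabilizing constant gain is $(d\log d)^2/(2\pi^2)$.

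The result has several limits. Ensembles smaller than every $d^{1+\varepsilon}$ are not treated, and the required horizon is not quantified. Some error terms decay only as powers of $\log d$, so the constant is not a numerical prediction for small $d$. Nothing is claimed about time discretization, or about policies that use more of the particle trajectory than its value at time zero.

## Appendix A. Proof of Lemma 1

Let $H=(i\omega I-F)^{-1}$. By (2), $H+H^*=H(BB^\top+Q)H^*\succeq0$, and this matrix has trace $2\tau(\omega)$. Hence $|v(i\omega)|^2\le2\tau_*$.

Write the Schur form of $H$ as $D+U$, with $D$ diagonal and $U$ strictly upper triangular. Then $2|U|^2\le|H+H^*|^2\le4\tau_*^2$. Also $\|D\|\le\max_j|\operatorname{Re}\lambda_j|^{-1}\le\tau_*$. Thus $\|H\|\le3\tau_*$. The bounds on $v$ and on the resolvent extend to the right half-plane by the maximum principle. The derivative bound follows from $\partial_zv=-(zI-F)^{-1}v$.

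Wei's theorem [14], for matrices, states: if $F+F^\top\preceq0$ and $\|(i\omega I-F)^{-1}\|\le1/\Psi$ for all real $\omega$, then $\|e^{Ft}\|\le e^{\pi/2-\Psi t}$. It gives $\|e^{7\tau_*F}\|\le e^{\pi/2-7/3}<\frac12$.

Identity (5) is a form of Kalman's return difference identity. Multiply (2) by $v(z')^*$ on the left and $v(z)$ on the right, and use $Fv(z)=zv(z)-B$. Taking $z'=z$ gives $|\Theta|\le1$, and the other bounds follow. ∎

## Appendix B. Proof of Prop. 1

The process (6) does not explode, because the drift of $\operatorname{Tr}\Omega$ is bounded above by an affine function of $\operatorname{Tr}\Omega$. The drift of $\log\det\Omega$ is

$$-2\operatorname{Tr}A-\operatorname{Tr}(Q\Omega)+\Big(1-\frac{d+1}n\Big)\operatorname{Tr}(B^\top\Omega^{-1}B).$$

A continuous local martingale cannot tend to $-\infty$. So $\Omega$ stays positive definite when $n\ge d+1$.

The main step is an estimate on one time window that is uniform in the initial ensemble. Comparison with a deterministic Riccati flow is the approach of [1, 3]. Here we use a flow with slightly more expensive control, which absorbs the largest Itô correction.

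**Lemma 3.** *Let $\rho\le c_0$, $p\ge1$, $\theta:=1-(d+2p)/n\ge\frac12$ and $t\le7\tau_*$. Start from any deterministic ensemble with $\Omega_0\succ0$. There is a random variable $\kappa\ge0$, determined by the path on $[0,t]$, such that $\|e^\kappa\|_2\le1+O(\rho)$ and, for all $x$,*

$$\big\|e^{-\kappa}x^\top\Omega_t^{-1}x\big\|_p\le\theta^{-1}\big(|x|^2-|y|^2+y^\top\Omega_0^{-1}y\big),\qquad y=e^{Ft}x.\tag{11}$$

*Proof.* **Step 1. Linearization.** Let $\bar\Omega$ and $-X$ solve

$$\dot Z=-AZ-ZA^\top-ZQZ+\theta BB^\top,$$

with $\bar\Omega_0=\Omega_0$ and $X_t=0$. In the time variable $t-s$, the matrix $X$ is a Kalman–Bucy covariance. So it exists on $[0,t]$ and $X\succeq0$. Put

$$\Gamma=(\Omega+X)^{-1},\quad\bar\Gamma=(\bar\Omega+X)^{-1},\quad\mathcal A=A-XQ,\quad b=\operatorname{Tr}(B^\top\Gamma B),\quad\bar b=\operatorname{Tr}(B^\top\bar\Gamma B).$$

As is classical, the inverse of a difference of Riccati solutions solves a linear equation: $\dot{\bar\Gamma}=\bar\Gamma\mathcal A+\mathcal A^\top\bar\Gamma+Q$. Itô's rule gives

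$$d\Gamma=\Big[\Gamma\mathcal A+\mathcal A^\top\Gamma+Q-(1-\theta)\Gamma BB^\top\Gamma+\tfrac1n\Gamma\mathcal I\Gamma\Big]ds-\Gamma\,d\mathcal M\,\Gamma,$$

$$\mathcal I=b\,\Omega+\operatorname{Tr}(\Gamma\Omega)BB^\top+\Omega\Gamma BB^\top+BB^\top\Gamma\Omega.$$

We have $\Gamma\Omega\Gamma\preceq\Gamma$ and $\operatorname{Tr}(\Gamma\Omega)\le d$. Cauchy–Schwarz gives $|B^\top\Gamma\Omega\Gamma x|^2\le b\,x^\top\Gamma x$. Therefore

$$x^\top\Gamma\mathcal I\Gamma x\le2b\,x^\top\Gamma x+(d+1)|B^\top\Gamma x|^2.$$

**Step 2. A supermartingale.** Let $\kappa_s=\frac2n\int_0^sb$. Fix $r\le t$, and solve $\dot x_s=-\mathcal A_sx_s$ with $x_r=x$. For $s\le r$, define

$$J_s=e^{-\kappa_s}x_s^\top\Gamma_sx_s+\int_s^r|Cx_u|^2du,\qquad\phi_s=\tfrac1ne^{-\kappa_s}|B^\top\Gamma_sx_s|^2.$$

By Step 1, the drift of $J$ is at most $-(2p-1)\phi$, and $d\langle J\rangle\le4\phi J\,ds$. The drift of $J^p$ is thus at most $pJ^{p-1}\phi\,[-(2p-1)+2(p-1)]\le0$. So $J^p$ is a nonnegative supermartingale. Since $J_0=x^\top\bar\Gamma_rx$,

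$$\|e^{-\kappa_r}x^\top\Gamma_rx\|_p\le x^\top\bar\Gamma_rx.\tag{12}$$

Take $r=t$ and $\kappa=\kappa_t$. Then $\Gamma_t=\Omega_t^{-1}$. Also $\bar\Gamma_t=\bar\Omega_t^{-1}$ is the value matrix of the LQ problem with input weight $\theta^{-1}I$ and terminal weight $\Omega_0^{-1}$. Bounding this value by the cost of the feedback $u=-B^\top x$, and using (2), gives (11).

**Step 3. A bound on $\int\bar b$.** First take $\theta=1$. Let $\dot G=-\mathcal AG-G\mathcal A^\top-BB^\top$ with $G_t=0$. The matrix $X$ solves the same equation with the extra term $-XQX$, so $0\preceq G\preceq X$. Differentiating $\operatorname{Tr}(\bar\Gamma G)$ gives

$$\int_0^t\bar b\,ds=\int_0^t\operatorname{Tr}(QG)\,ds+\operatorname{Tr}(\bar\Gamma_0G_0).$$

Only the last term depends on $\Omega_0$, and it lies in $[0,d]$. Up to an error $d$, we may therefore take $\bar\Omega\equiv I$. Then $\bar\Gamma X=I-\bar\Gamma$, and (2) gives $\dot{\bar\Gamma}=-F\bar\Gamma-\bar\Gamma F^\top-Q$ with $\bar\Gamma_t=I$. Hence

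$$\bar b_{t-u}\le|e^{F^\top u}B|^2+\int_0^\infty|Ce^{F^\top r}B|^2dr.$$

By (3), the first term has integral at most $d$. The second equals $\beta$, because by (3) both are equal to $\gamma-\int_0^\infty|B^\top e^{Fr}B|^2dr$. So $\int_0^t\bar b\le2d+\beta t$ for every $\Omega_0$.

For general $\theta$, the matrices $\bar\Omega/\theta$ and $X/\theta$ solve the $\theta=1$ equations with $Q$ replaced by $\theta Q$. By the Riccati comparison theorem, they dominate the $\theta=1$ solutions. Thus

$$\int_0^t\bar b\,ds\le\theta^{-1}(2d+\beta t)\le14n\rho.$$

**Step 4. The tail of $\kappa$.** By (12) and Step 3,

$$\mathsf E[1-e^{-\kappa}]=\frac2n\int_0^t\mathsf E[e^{-\kappa_r}b_r]\,dr\le28\rho.$$

Hence $\mathsf P(\kappa\ge112\rho)\le\frac12$ when $112\rho\le1$. This holds for all initial ensembles and all shorter windows, and $X$ depends only on the time to go. As in Khas'minskii's lemma, the strong Markov property gives $\mathsf P(\kappa\ge112j\rho)\le2^{-j}$ for all integers $j\ge1$. For small $c_0$, it follows that $\|e^\kappa\|_2\le1+O(\rho)$. ∎

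We now prove the proposition. Recall that the inverse Wishart matrix $\Omega_0^{-1}$ has finite $p$-th moments when $2p<n-d+1$.

**Part (a).** Let $\mu(s)=\max(1,\|\mathsf E\Omega_s^{-1}\|)$. Apply Lemma 3 with $p=2$, together with Cauchy–Schwarz. This shows that $\mu$ is bounded on $[0,7\tau_*]$. With the Markov property and Lemma 1, it also gives

$$\mu(s+7\tau_*)\le(1+O(\rho))\big(\tfrac34+\tfrac14\mu(s)\big).$$

So $\mu$ is bounded and $\limsup_s\mu(s)\le1+O(\rho)$. Since $\mathsf EM_s\to0$, the norm $\|\mathsf E\Pi_s\|$ is bounded in $s$ and is eventually $O(\rho)$.

**Part (b).** Take $p=\sqrt{n\ell}$ and put $\rho'=\rho+\sqrt{\ell/n}$. For small $c_0$ we have $p\ge2$, $\theta\ge\frac12$ and $2^{1/p}\theta^{-1}=1+O(\rho')<\frac32$.

Split $[0,T]$ into an initial window of length at most $7\tau_*$, followed by windows of length $7\tau_*$. Let $s_0,s_1,\dots$ be their right endpoints, and let $\kappa^{(0)},\kappa^{(1)},\dots$ be the variables from Lemma 3. For unit $x$, define

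$$\xi_0=e^{\kappa^{(0)}},\qquad\xi_{k+1}=e^{\kappa^{(k+1)}}\frac{1+\xi_k}2,\qquad Z_k(x)=\max\Big(1,\frac{x^\top\Omega_{s_k}^{-1}x}{\xi_k}\Big).$$

Let $\mu_k=\sup_{|x|=1}\|Z_k(x)\|_p$. Both $\mu_0$ and $\|\xi_0\|_2$ are bounded independently of $T$. For $y=e^{7\tau_*F}x$ and $Z=Z_k(y/|y|)$, we have $|y|^2\le\frac14$ and $\xi_k,Z\ge1$. Therefore

$$1-|y|^2+y^\top\Omega_{s_k}^{-1}y\le\frac{3+\xi_kZ}4\le\frac{1+\xi_k}2\cdot\frac{1+Z}2.$$

Applying Lemma 3 conditionally gives

$$\mu_{k+1}\le2^{1/p}\theta^{-1}\frac{1+\mu_k}2,\qquad\|\xi_{k+1}\|_2\le(1+O(\rho))\frac{1+\|\xi_k\|_2}2.$$

Both sequences are eventually at most $1+O(\rho')$. With $s_k=T$,

$$\mathsf E\max\Big(1,\max_{x\in\mathcal X}x^\top\Omega_T^{-1}x\Big)\le\|\xi_k\|_2\,e^{\ell/p}\mu_k\le1+O(\rho').\tag{13}$$

Next, for unit $x$ let $x_s=e^{F(T-s)}x$ and $U_s=1+x_s^\top M_sx_s$. This is a martingale with $U_s\ge x_s^\top\Omega_sx_s\ge0$. Hence $d\langle U\rangle\le\frac4n|B^\top x_s|^2U\,ds$. Itô's rule, localization and (3) give

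$$\|U_T\|_p\le\|U_0\|_p+\frac{2p}n\int_0^T|B^\top x_s|^2ds\le1+\frac{3p}n$$

for large $T$. Thus $\mathsf E\max(0,\max_{\mathcal X}x^\top Mx)\le(1+e^\ell)^{1/p}(1+3p/n)-1\lesssim\rho'$. Part (b) follows from this bound, (13), the definition of $\Pi$, and $I-\Omega_T^{-1}\preceq\Omega_T-I\preceq M$.

**Part (c).** Let $D_s=\Omega_s^{1/2}-I$. By (7), $D_s^2\preceq\Pi_s$. Let $x_t=e^{Ft}x$. By the Itô isometry, the stochastic integral in $(M-L)x$ has second moment at most

$$\frac2n\int_0^T\Big(|B^\top x_t|^2\,\mathsf E\operatorname{Tr}D_{T-t}^2+|e^{F^\top t}B|^2\,\mathsf E|D_{T-t}x_t|^2\Big)dt.$$

By (3) and the proof of (a), this is $O(\rho d/n)|x|^2=O(\rho^2)|x|^2$ for large $T$. The term containing $\Omega_0$ tends to zero in $L^2$.

**Part (d).** By the Itô isometry,

$$n\mathsf E(x^\top Ly)^2=\int_0^T\sum_c\big|(c^\top y_t)x_t+(c^\top x_t)y_t\big|^2dt,$$

where $c$ runs over the columns of $B$. If $c$ also runs over the columns of $C^\top$, then by (2) the integrand becomes $-\frac d{dt}\big(|x_t|^2|y_t|^2+(x_t^\top y_t)^2\big)$. So $\mathcal D$ is the contribution of the columns of $C^\top$, which obeys the stated bound. ∎

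## Appendix C. Proof of Prop. 2

For (8), apply Prop. 1(b) to a $\frac14$-net of the unit sphere with at most $9^d$ points. The norm of a symmetric matrix is at most twice the maximum modulus of its quadratic form on such a net.

For (9), define

$$\mathcal G=\big\{\omega\in(d\tau_*)^{-1}\mathbb Z:\ |v(i\omega)|\ge\sqrt{\tau_*}/d\big\}.$$

By Plancherel's theorem and (3), $\int|v(i\omega)|^2d\omega\le2\pi d$. By Lemma 1, the lattice cell of each point of $\mathcal G$ contributes $\gtrsim d^{-3}$ to this integral. So $\mathcal G$ has $O(d^4)$ points. Also by Lemma 1, every $v(i\omega)$ is within $O(\sqrt{\tau_*}/d)$ of zero or of some $v(i\omega')$ with $\omega'\in\mathcal G$.

Write

$$h=I-B^\top Lv+r,\qquad r=B^\top(L-M)v+B^\top\Pi v.$$

Apply Prop. 1(b) to the normalized real and imaginary parts of the columns of $v(i\omega)$, $\omega\in\mathcal G$. Use $\mathsf E\operatorname{Tr}\Pi\lesssim d\rho$ for the approximation error. This gives

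$$\mathsf E\sup_\omega|\Pi^{1/2}v(i\omega)|^2\lesssim\tau_*\big(\rho+\sqrt{\log(2d)/n}\big).$$

By Prop. 1(a) and (c), $\mathsf E|\Pi^{1/2}B|^2\lesssim\gamma\rho$ and $\mathsf E|(L-M)B|^2\lesssim\gamma\rho^2$. Cauchy–Schwarz now gives

$$\mathsf E\sup_\omega|r(i\omega)|\lesssim\Big[\gamma\tau_*\rho\big(\rho+\sqrt{\log(2d)/n}\big)\Big]^{1/2}.\tag{14}$$

By Prop. 1(d), $\mathsf E|B^\top Lv(i\omega)|^2\le4\gamma\tau_*/n$ and $\mathsf E|LB|^2\le2\gamma d/n$. The Gaussian maximal inequality on $\mathcal G$ yields

$$\mathsf E\sup_\omega|B^\top Lv(i\omega)|\lesssim\sqrt{\gamma\tau_*\log(2d)/n}.$$

If $\sup_\omega|h(i\omega)-I|<1$, then $h$ is invertible on the closed right half-plane by the maximum principle. Now (9) follows from (4) and Markov's inequality. ∎

## Appendix D. Proof of Lemma 2

**Gaussian coefficients.** Up to a phase, the unit vectors $\psi(z)/|\psi(z)|$ have a $1/d$-net of size $d^{O(1)}$. Indeed, this map is $d^{O(1)}$-Lipschitz on $|z|\le1$, and the case $|z|\ge1$ follows by reversing the coordinates. A union bound, with $|a|\le d$ w.h.p., gives $\sup_z|a^\top\psi|/|\psi|\lesssim\sqrt{\log d}$ w.h.p. The second condition in Assumption 2 holds w.h.p. because $\mathsf E\sum_k2^{k-d}|a_k|\le2$.

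**Transfer functions.** Put $\Lambda=(\log d)^{2/3}$ and $\Lambda'=(\log d)^{1/4}$. Let $\chi(z)=z^d-a^\top\psi(z)$ and $\chi_F$ be the characteristic polynomials of $A$ and $F$, and let $q=(\chi,\psi)$. In the original coordinates $F$ is a companion matrix, so $(zI-F)^{-1}B=\psi/\chi_F$ and

$$\Theta=q/\chi_F.$$

By (5), $|\chi_F|=|q|$ on the imaginary axis. Differentiating (5) with $z'=z$ in $\operatorname{Re}z$ gives

$$\big||v(i\omega)|^2-\tau(\omega)\big|\le|q'(i\omega)|/|q(i\omega)|.\tag{15}$$

Write $q_0$, $\chi_0$ and $\tau_0$ for $q$, $\chi_F$ and $\tau$ in the case $a=0$.

**The chain of integrators.** Here $|\chi_0(i\omega)|^2=\sum_{k=0}^d\omega^{2k}$. So the optimal poles are $-\sin\varphi_j+i\cos\varphi_j$, where $\varphi_j=\pi j/(d+1)$, and

$$\tau_0(\omega)=\sum_{j=1}^d\frac{\sin\varphi_j}{1-2\omega\cos\varphi_j+\omega^2}.$$

By symmetry, take $\omega\ge0$. If $|1-\omega|\ge\frac12$, the sum is $O(d)$. Otherwise the summand is unimodal in $\varphi$ and is $O(d)$ on $[\varphi_1,\pi]$. Comparing with the integral,

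$$\tau_0(\omega)=\frac{d+1}{2\pi\omega}\log\frac{(1+\omega)^2}{(1-\omega)^2+4\omega\sin^2(\varphi_1/2)}+O(d).$$

In both cases,

$$\tau_0(\omega)=\frac d\pi\,\alpha(\omega)\log d+O(d).\tag{16}$$

**General coefficients.** We have $|q-q_0|\le\Lambda|\psi|$ and $|\psi|\le\min(|q|,|q_0|)$. So the function $\varrho(\omega)=\log(|q(i\omega)|/|q_0(i\omega)|)$ satisfies $|\varrho|\le\log(1+\Lambda)$.

Put $\bar\omega=\max(1,|\omega|)$. The logarithmic derivative of $\sum_{k\le d}x^{2k}$ is at most $2d/\max(1,x)$ for $x\ge0$. Hence, on the disc of radius $\bar\omega/d$ about $i\omega$,

$$|q(z)|\lesssim\Lambda|q_0(i\omega)|\lesssim\Lambda\bar\omega|\psi(i\omega)|\le\Lambda\bar\omega|q(i\omega)|.$$

Cauchy's estimates give $|q'|\lesssim\Lambda d|q|$ and $|q''|\lesssim\Lambda d^2|q|$ at $i\omega$, and likewise for $q_0$. Thus $|\varrho''|\lesssim\Lambda^2d^2$.

In the right half-plane, $\log|\chi_F/\chi_0|$ is the Poisson integral of $\varrho$. Its normal derivative is

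$$\tau(\omega)-\tau_0(\omega)=\frac1\pi\int_0^\infty\frac{\varrho(\omega+t)+\varrho(\omega-t)-2\varrho(\omega)}{t^2}\,dt.$$

Splitting the integral at $t=1/(\Lambda d)$ bounds it by $O(\Lambda d\log\Lambda)=o(d\log d)$. Together with (15) and (16), this proves the claims about $\tau_*$ and $v$.

**The values of $\beta$ and $\gamma$.** For $z=i\omega$ with $|\omega|\ge4\Lambda'$, Assumption 2 gives

$$|a^\top\psi|\le\Lambda'|\omega|^{d-1},\qquad|a^\top\psi-a_dz^{d-1}|\le2\Lambda'|\omega|^{d-2}.$$

Since $\bar z^dz^{d-1}$ is imaginary, it follows that $\big||q|^2/|q_0|^2-1\big|\le5\Lambda'^2/\omega^2$. So in this range $|\varrho|\lesssim\Lambda'^2/\omega^2$ and $|Cv|=|\psi|/|q|\lesssim1/|\omega|$. As $|Cv|\le1$ on the whole axis, Plancherel's theorem gives $\beta\lesssim\Lambda'$.

Finally, let $z\to+\infty$ in the Poisson representation and compare the coefficients of $1/z$:

$$-\operatorname{Tr}F=\sum_j\sin\varphi_j+\frac1\pi\int\varrho\,d\omega=\frac{2d}\pi+O(\Lambda'\log\Lambda).$$

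Since $\gamma=\operatorname{Tr}A-\operatorname{Tr}F$ and $|\operatorname{Tr}A|=|a_d|\le\Lambda'$, we get $\gamma\sim2d/\pi$. ∎

## Appendix E. Proof of Prop. 3

We work in the coordinates with $P=I$. By Lemma 2,

$$\rho\lesssim d(\log d)^{5/4}/n\to0.$$

So Props. 1 and 2 apply, and part (i) follows from (8).

### E.1 Instability below the threshold

Let $\nu<1$. Set $\alpha=\sqrt\nu/2$ if $\nu>0$, and $\alpha=\varepsilon/2$ if $\nu=0$. Put

$$\mu=1-\alpha-\frac\nu{4\alpha},\qquad V=\frac{\alpha\gamma\tau_*}n,\qquad\text{so that}\qquad\frac1V=\frac{\nu+o(1)}{4\alpha}\log d.$$

Thus $\mu=1-\sqrt\nu$ in the first case and $\mu=1-\varepsilon/2$ in the second. Fix a small $\eta>0$. Constants in $O(\cdot)$ may now depend on $\alpha$, but not on $\eta$.

**Step 1. Test regions.** Choose $j_*=d^{1-\alpha+o(1)}$ frequencies $\omega_j$ in $[1-2d^{-\alpha},1-d^{-\alpha}]$, with spacing $(\log d)^2/\tau_*$. Set

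$$\sigma=\eta/\tau_*,\qquad z_j=\sigma+i\omega_j,\qquad z_j'=z_j+\frac i{\eta\tau_*}.$$

Let $D_j$ be the open $\sigma/2$-neighborhood of the segment $[z_j,z_j']$. These sets are disjoint and lie in the open right half-plane. By Lemma 1,

$$|v(z')^*v(z)|\lesssim\frac{\tau_*}{|j-l|(\log d)^2}\qquad(z\in D_j,\ z'\in D_l,\ j\ne l).\tag{17}$$

Up to translation and scaling, $D_j$ depends only on $\eta$. By Harnack's inequality, there is $H=H(\eta)$ such that $u(z_j)\le Hu(z_j')$ for every nonnegative harmonic function $u$ on $D_j$. Put

$$\delta=(\log d)^{-3H}.$$

Let $\mathcal H$ be a union of $d^{-10}$-nets of the sets $D_j$, of total size $d^{O(1)}$.

**Step 2. Decomposition of $h$.** By Prop. 1(d), on an enlarged probability space there is an independent centered Gaussian vector $g'$ such that

$$g:=-LB+g'\sim\mathcal N\big(0,(\gamma I+BB^\top)/n\big).$$

With $f=g^\top v$ and $y=(L-M)B-g'$, we have

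$$h=1+f+y^\top v+B^\top\Pi v.\tag{18}$$

Let $b_t=e^{Ft}B$ and $W=\int_0^\infty b_tb_t^\top dt$. By (3), $W\preceq I$ and $\int_0^\infty|b_t|^2dt\le d$. Prop. 1(d) gives

$$\lim_{T\to\infty}n\,\mathsf E\,g'^\top Wg'=\int_0^\infty\mathcal D(B,b_u)\,du\le2\iint\big(|b_t|^2|Cb_{t+u}|^2+|b_{t+u}|^2|Cb_t|^2\big)dt\,du\le4\beta d.$$

Together with Prop. 1(c), for large $T$,

$$\mathsf E\,y^\top Wy\lesssim\gamma\rho^2+\beta d/n.\tag{19}$$

**Step 3. The Gaussian part nearly vanishes in many regions.** Call $j$ *good* if

$$|1+f(z_j)|\le\delta\sqrt V\qquad\text{and}\qquad|1+f(z_j')|\ge\tfrac12\sqrt V.$$

Consider the Hermitian covariance matrix of $f$ at the $4j_*$ points $z_j,z_j',\bar z_j,\bar z_j'$. Its entries are $(\gamma\,v(z')^*v(z)+O(1))/n$. By Lemmas 1 and 2, the diagonal entries are $(1+O(\eta))V$. By Lemma 1 and (17), the moduli of the off-diagonal entries in each row sum to

$$\frac\gamma n\,O\Big(\eta\tau_*+\frac{\tau_*}{\log d}+j_*\Big)=O(\eta)V.$$

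So its eigenvalues are $(1+O(\eta))V$. Since $f(\bar z)=\overline{f(z)}$, the real and imaginary parts of $f(z_j),f(z_j')$ have a covariance matrix with eigenvalues $(1+O(\eta))V/2$.

At these $2j_*$ points we may therefore write, in law, $f=\zeta+\zeta'$. The coordinates of $\zeta$ are independent circular complex Gaussians of variance $V'=(1-O(\eta))V$. The Gaussian vector $\zeta'$ is independent of $\zeta$ and has real covariance at most $O(\eta)VI$. By Chebyshev's inequality, $|\zeta'|^2\le O(\eta)Vj_*$ w.h.p. For small $\eta$, at least half of the indices then satisfy $|\zeta'(z_j)|\le\sqrt V$.

Given $\zeta'$, these indices are good independently of one another. The second condition has probability at least $1-V/(4V')\ge\frac12$. The first has probability at least

$$\delta^2\exp\big(-(1+2\sqrt V)^2/V'\big)\ge d^{-\nu/(4\alpha)-O(\eta)}.$$

As $\mu>0$, for small $\eta$ there are w.h.p. at least $d^{\mu-O(\eta)}$ good indices.

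We also need an upper bound on $f$. Its variance is $O(V)$ on the right half-plane, and $1\lesssim\sqrt{V\log d}$. A union bound on $\mathcal H$, with Lemma 1 and $|g|^2\le d^2\gamma/n$ w.h.p., gives

$$\sup_j\sup_{D_j}|1+f|\le\sqrt V\log d\qquad\text{w.h.p.}\tag{20}$$

**Step 4. The remainder affects few regions.** Let $k=\lceil d^\eta(1+d^2/n)\rceil$. We show that, w.h.p., each of the last two terms in (18) exceeds $\delta\sqrt V$ in modulus on fewer than $k$ of the sets $D_j$. Note that $n\rho^2=d^{2+o(1)}/n$, and that $k\le d$ for small $\eta$.

For the term $y^\top v$, use the mean value inequality on discs of radius $\sigma/2$. Then use Plancherel's theorem on the vertical lines in the strip $0<\operatorname{Re}z<2\sigma$. This gives

$$\sum_j\sup_{D_j}|y^\top v|^2\le\frac{16}\sigma\,y^\top Wy.$$

By (19), the expected number of affected regions is at most $d^{o(1)}(1+d^2/n)$. Markov's inequality gives the claim.

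For the term $B^\top\Pi v$, consider all vectors

$$x=\sum_{l=1}^k\operatorname{Re}\big(e_l\,v(\hat z_l)\big),$$

where $e_l\in\{\pm1,\pm i\}$ and the points $\hat z_l\in\mathcal H$ lie in distinct regions. There are $d^{O(k)}$ such vectors, and $|x|^2\lesssim k\tau_*$ by (17). Since $k\log d=o(n)$, Prop. 1(a), (b) and Markov's inequality show that, w.h.p., for all of them,

$$(B^\top\Pi x)^2\le(B^\top\Pi B)(x^\top\Pi x)\le d^{o(1)}\,\gamma\rho\,k\tau_*\big(\rho+\sqrt{k/n}\big).\tag{21}$$

Also $\operatorname{Tr}\Pi\le d$ w.h.p. By Lemma 1, moving to the nearest net point then changes $B^\top\Pi v$ by $O(d^{-6})=o(\delta\sqrt V)$. So if $k$ regions were affected, one of these vectors would satisfy $B^\top\Pi x\ge k\delta\sqrt V/2$. By (21), this would imply

$$k\le d^{o(1)}\big(n\rho^2+\sqrt{k\,n\rho^2}\big),$$

and hence $k\le d^{2+o(1)}/n$. This contradicts the choice of $k$.

**Step 5. Existence of zeros.** Let $j$ be good, with $D_j$ affected by neither term. By (18) and (20), for large $d$,

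$$\sup_{D_j}|h|\le2\sqrt V\log d,\qquad|h(z_j)|\le3\delta\sqrt V,\qquad|h(z_j')|\ge\tfrac14\sqrt V.$$

Suppose that $h$ has no zero in $D_j$. Then $u=\log(2\sqrt V\log d/|h|)$ is nonnegative and harmonic there. But $u(z_j)\ge3H\log\log d$ and $u(z_j')\le2\log\log d$, which contradicts Harnack's inequality.

So w.h.p. $h$ has at least $d^{\mu-O(\eta)}-2k$ zeros in the open right half-plane. If $\nu>0$, then $k=O(d^\eta)$. If $\nu=0$, then $k=O(d^{1-\varepsilon+\eta})$. Taking $\eta$ small and using (4) proves (ii).

### E.2 Stability above the threshold

Let $\nu>1$. Choose a finite $\nu'\in(1,\nu)$ and $\vartheta\in(0,1)$ with $\vartheta^2\nu'>1$. For large $d$ we have $n\ge\nu'N_d^*$. By Lemma 2, the right-hand side of (14) is $O((\log d)^{-1/8})$. As in Appendix C, it suffices to show that $f_0=B^\top Lv$ satisfies

$$\sup_\omega|f_0(i\omega)|\le\vartheta+o(1)\qquad\text{w.h.p.}$$

Since $\mathsf E|LB|^2\le2\gamma d/n$, restricting the supremum to $\mathcal G$ changes it by $o(1)$ w.h.p. Now round each point of $\mathcal G$ to the lattice $(\tau_*\log d)^{-1}\mathbb Z$. By Lemma 1 and Prop. 1(d), each resulting change in $f_0$ is Gaussian with variance $O((\log d)^{-3})$. All $O(d^4)$ changes are therefore $O(1/\log d)$ w.h.p.

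Fix a small $\eta>0$, and let $v=v(i\omega)$ at a rounded point. Lemma 1 with $z'=\bar z$ and Lemma 2 give

$$|v^\top v|\le\min(|v|^2,1/|\omega|)=o(\tau_*)$$

uniformly in $\omega$. By Prop. 1(d), for every phase $\varphi$,

$$\operatorname{Var}\operatorname{Re}\big(e^{i\varphi}f_0(i\omega)\big)\le\frac{\gamma(|v|^2+|v^\top v|)+8}{2n}\le\frac{2(\alpha(\omega)+\eta)}{\nu'\log d}.$$

A centered planar Gaussian vector with covariance at most $s^2I$ exceeds $\vartheta$ in norm with probability at most $e^{-\vartheta^2/(2s^2)}$. Hence

$$\mathsf P\big(|f_0(i\omega)|>\vartheta\big)\le d^{-\vartheta^2\nu'/(4(\alpha(\omega)+\eta))}.$$

Sum this bound over the rounded points. Those with $\alpha(\omega)<\eta$ contribute $O(d^{4-1/(8\eta)})$. For each integer $1\le l\le1/\eta$, there are at most $d^{1-l\eta+o(1)}$ lattice points with $l\eta\le\alpha(\omega)<(l+1)\eta$. By the inequality of arithmetic and geometric means, their contribution is a power of $d$ with exponent at most

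$$1-l\eta-\frac{\vartheta^2\nu'}{4(l+2)\eta}+o(1)\le1+2\eta-\vartheta\sqrt{\nu'}+o(1).$$

For small $\eta$, all these exponents are negative. This proves (iii). ∎
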